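# Boundary Instability in Nonparametric Adaptive Learning

Claude

*Autonomous unpublished manuscript*

Firms in a cobweb market can try to learn the equilibrium price function by recursive kernel regression. The differential equation associated with this rule is globally stable whenever demand slopes downward. We ask whether the choice of kernel can nevertheless decide if learning succeeds. We assume linear demand, bounded nondegenerate noise, and a scalar i.i.d. signal with a positive Lipschitz density on a compact interval. The gain is $1/n$, the bandwidth is proportional to $n^{-\delta}$ with $0<\delta<1$, and the kernel is a symmetric Lipschitz density of compact support. Then beliefs converge in $L_2$ to rational expectations for every demand slope *if and only if the kernel is positive definite*. With any other such kernel, including Epanechnikov's, and sufficiently inelastic demand, the error almost surely grows like a power of $n$ and prices are unbounded. The cause is the boundary of the signal's support: beliefs still converge in the interior, and reflecting the data at the endpoints restores convergence for every slope. *Journal of Economic Literature* Classification Numbers: C14, C62, D83.

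## 1. INTRODUCTION

Whether agents can learn a rational expectations equilibrium (REE) is usually decided by an ordinary differential equation (ODE) for their beliefs (e.g., [7, 12]). In the cobweb model of Bray and Savin [1], this test shows that correctly specified least squares learning succeeds whenever demand slopes downward. Chen and White [2] (CW) extend the ODE approach to agents who estimate an unknown function; see [3] for related rates of convergence. Their first application gives the firms of [1] a recursive kernel estimator. The ODE is again globally stable, and it does not involve the kernel.

Can the kernel matter all the same? Without feedback the estimator is that of Révész [15], and the shape of a symmetric density kernel affects only constants in its bias and variance [13]. With feedback, today's smoothing errors enter tomorrow's prices and are smoothed again.

This paper answers the question for a scalar i.i.d. signal on an interval, under Assumptions A.1–A.4 below. We show that learning is governed by the growth bound $\omega^*$ of an explicit operator on a half-line. The error vanishes if $\omega^*<0$ and is $n^{\omega^*+o(1)}$ almost surely if $\omega^*>0$. We then prove that $\omega^*>0$ for *every* admissible kernel that is not positive definite, once demand is sufficiently inelastic. In particular, Proposition 4.1 of CW fails for a uniform signal, the Epanechnikov kernel, and bandwidth $n^{-1/5}$.

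The closest earlier work concerns boosting. Repeatedly smoothing the residuals from a fixed sample with a fixed bandwidth is stable for positive definite kernels [5], and otherwise diverges for typical large samples [4, Theorem 3.2]. The idea that negative values of the kernel's Fourier transform destabilize an iteration comes from that literature. It is also known that gradient learning in parametric models can have stability conditions different from those of least squares [8], but there the algorithm's own ODE detects the difference.

The boosting mechanism alone does not produce divergence here. Because the bandwidth shrinks, an error of a given frequency is amplified only temporarily, as happens to patterns on a growing domain [18]. The total amplification is bounded, and we prove that learning always succeeds in the interior of the support. Informally, divergence requires that amplified errors be returned to high frequencies and amplified again. The endpoints of the support do this. If firms reflect their data at the endpoints, they learn the REE with every admissible kernel.

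Our separation of interior and half-line problems follows the stability theory of difference schemes [10]. The main difficulty is to find a growing mode for the half-line operator, which is not self-adjoint. We show that, if there were none, the logarithm of a Fredholm determinant would be too well approximated by polynomials to develop a singularity that its limit must have. Bounds on log determinants are used to locate eigenvalues of randomly perturbed operators in [11]; our perturbation is deterministic.

Section 2 presents the algorithms and reduces their almost-sure behavior to the sign of $\omega^*$. Section 3 studies that sign. Section 4 gives two examples, and Section 5 summarizes. Standard results are collected in Appendix A, and the proofs are in Appendix B.

## 2. ALGORITHMS AND ALMOST-SURE BEHAVIOR

### 2.1. *The Basic Algorithm*

We use the market of CW's Example 4.1. At date $n=1,2,\dots$, firms observe a signal $X_n\in I\equiv[-1,1]$ and forecast the price by $\hat\theta_n(X_n)$. The market clears at

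$$p_n=g(X_n)-\beta\hat\theta_n(X_n)+u_n. \tag{2.1}$$

Here $\beta=1/a_2>0$, where $-a_2$ is the slope of demand, so large $\beta$ means inelastic demand. The unique REE forecast is $\theta^*=g/(1+\beta)$. With $K_h(x)\equiv h^{-1}K(x/h)$, beliefs follow

$$\hat\theta_{n+1}(x)=\hat\theta_n(x)+n^{-1}K_{h_n}(x-X_n)\,[p_n-\hat\theta_n(x)],\qquad x\in I. \tag{2.2}$$

The first two assumptions describe the market.

*Assumption A.1.* $\{X_n\}$ is i.i.d., with a density $f$ that is Lipschitz and strictly positive on its support $I$.

*Assumption A.2.* $\{u_n\}$ is i.i.d., bounded, and independent of $\{X_n\}$, with zero mean and positive variance. The function $g$ is Lipschitz.

The next two describe the learning rule.

*Assumption A.3.* $K$ is a Lipschitz probability density on $\mathbb R$, symmetric about zero and vanishing outside $[-1,1]$.

*Assumption A.4.* $h_n=h_1n^{-\delta}$ with $h_1>0$ and $0<\delta<1$. The initial belief $\hat\theta_1$ is a continuous function independent of $\{X_n,u_n\}$.

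The ODE associated with (2.2) is

$$\dot\theta=(1+\beta)f\,(\theta^*-\theta), \tag{2.3}$$

which is globally exponentially stable for every $\beta>0$. Throughout, $\|\cdot\|$ denotes an $L_2$ norm or the induced operator norm. Put

$$\hat K(\xi)\equiv\int K(y)\cos(\xi y)\,dy,\qquad \kappa\equiv-\inf_\xi\hat K(\xi)\ge0 .$$

The kernel is *positive definite* exactly when $\kappa=0$.

### 2.2. *The Boundary Exponent*

Let $y$ measure distance from an endpoint of $I$ in units of the current bandwidth. On $L_2(0,\infty)$ define

$$Wv(y)\equiv\int_0^\infty K(y-y')v(y')\,dy',\qquad q(y)\equiv\int_y^\infty K,\qquad m\equiv1-q,$$

where functions act by multiplication. Let $S\equiv y\,d/dy+1/2$ be the skew-adjoint generator of the dilations $e^{sS}v(y)=e^{s/2}v(e^sy)$. For $c>0$, put

$$L_c\equiv-c(\beta W+m)-\delta S,\qquad \omega(c)\equiv\lim_{s\to\infty}s^{-1}\log\|e^{sL_c}\|. \tag{2.4}$$

The first term of $L_c$ is the mean revision of beliefs near an endpoint with density $c$. The second records the change of units as the bandwidth shrinks. The *boundary exponent* is

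$$\omega^*\equiv\max\{\omega(f(-1)),\ \omega(f(1))\}.$$

THEOREM 2.1. *Let* (2.1)–(2.2) *satisfy* A.1–A.4. *Then, almost surely:*

(i) *If $\omega^*<0$, then $\|\hat\theta_n-\theta^*\|=O(n^{-a})$ for some $a>0$.*

(ii) *If $\omega^*>0$, then*

$$\lim_{n\to\infty}\frac{\log\|\hat\theta_n-\theta^*\|}{\log n}=\omega^*\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log|p_n|}{\log n}\ge\omega^*.$$

(iii) *Whatever the value of $\omega^*$, $\int_U(\hat\theta_n-\theta^*)^2\to0$ for every compact $U\subset(-1,1)$.*

*Remark 2.2.* The REE price $\theta^*(X_n)+u_n$ is bounded. By (iii), its distance from $p_n$ tends to zero in probability. When $\omega^*>0$, the market therefore looks rational at most dates, while extreme signals set off price movements of unbounded size. These are large enough that the conditional mean squared forecast error tends to infinity.

### 2.3. *A Modified Algorithm (Reflection)*

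Reflection is a familiar device for reducing boundary bias in density estimation [16]. Here it amounts to replacing $K_{h_n}(x-X_n)$ in (2.2) by $\bar K_{h_n}(x,X_n)$, where

$$\bar K_h(x,x')\equiv K_h(x-x')+K_h(x+x'+2)+K_h(x+x'-2). \tag{2.5}$$

THEOREM 2.3. *Under* A.1–A.4, *for every $\beta>0$, the reflected algorithm satisfies $\|\hat\theta_n-\theta^*\|=O(n^{-a})$ almost surely for some $a>0$.*

## 3. CONDITIONS FOR CONVERGENCE AND DIVERGENCE

We now relate $\omega(c)$ to the kernel and the demand slope. Define

$$\sigma(\beta)\equiv-\inf\operatorname{spec}(\beta W+m),\qquad \beta^*\equiv\sup\{\beta\ge0:\beta W+m\ge0\}.$$

Since $\inf\operatorname{spec}W=-\kappa$ and $1/2\le m\le1$, we have $\beta^*=\infty$ if $\kappa=0$, and otherwise

$$1/(2\kappa)\le\beta^*\le1/\kappa. \tag{3.1}$$

For $\kappa>0$, also let $\beta^\circ\equiv\inf\{\beta>0:\beta(W+\kappa)\ge q\}$. Both numbers depend only on $K$.

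THEOREM 3.1. *Let $K$ satisfy* A.3, *and fix $c>0$.*

(i) *For all $\beta,\delta>0$, $\omega(c)\le c\,\sigma(\beta)\le c(\beta\kappa-1/2)$. If $\beta<\beta^*$, then $\sigma(\beta)<0$.*

(ii) *If $\kappa>0$ and $\delta$ is fixed, then $\omega(c)/\beta\to c\kappa$ as $\beta\to\infty$.*

(iii) *If $\beta>\beta^*$ and $\beta\ne\beta^\circ$, then $\omega(c)\to c\,\sigma(\beta)>0$ as $\delta\to0$.*

Two corollaries follow immediately from Theorems 2.1 and 3.1.

COROLLARY 3.2. *Under* A.1–A.4, *the algorithm* (2.2) *satisfies $\|\hat\theta_n-\theta^*\|\to0$ almost surely for every $\beta>0$ if and only if $K$ is positive definite. Otherwise $\|\hat\theta_n-\theta^*\|\to\infty$ almost surely for all sufficiently large $\beta$, and*

$$\omega^*\sim\beta\kappa\max\{f(-1),f(1)\}\qquad\text{as }\beta\to\infty.$$

COROLLARY 3.3. *Under* A.1–A.4, *if $\beta<\beta^*$, then* (2.2) *converges in norm to the REE almost surely for every $\delta\in(0,1)$. For every $\beta>\beta^*$, except possibly $\beta=\beta^\circ$, it diverges in norm almost surely for all sufficiently small $\delta$.*

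## 4. APPLICATIONS

EXAMPLE 4.1. The Epanechnikov Kernel.

Let $X_n$ be uniform on $I$, and let $K(y)=\frac34\max(1-y^2,0)$. Then

$$\hat K(\xi)=3(\sin\xi-\xi\cos\xi)/\xi^3 .$$

Since $\hat K(2\pi)<0$, we have $\kappa>0$; numerically, $\kappa\approx0.086$. By (3.1), $\beta^*$ lies between about $5.8$ and $11.6$.

Take $h_n=n^{-1/5}$, $\hat\theta_1=0$, and any $g$ and $\{u_n\}$ satisfying A.2. All hypotheses of CW's Proposition 4.1 hold, with continuity of the density understood on its support. Yet for all sufficiently small $a_2$, Corollary 3.2 gives $\|\hat\theta_n-\theta^*\|\to\infty$ almost surely, with exponent $\omega^*\sim\kappa/(2a_2)$.

*Remarks.* (a) The proof in CW invokes their Assumption C.4(b), which requires the price to be Lipschitz in beliefs for the weak topology of $L_2$. But (2.1) evaluates beliefs at a point, an operation that is not even norm continuous. The mean update approaches (2.3) for each fixed belief function, but not uniformly over beliefs that oscillate on the scale of the bandwidth.

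(b) Theorem 2.1 holds, with the same proof, from any starting date. Hence, when $\omega^*>0$, CW's randomly truncated algorithm with a continuous reset value is almost surely reset infinitely often.

EXAMPLE 4.2. Positive Definite Kernels with Several Signals.

The sufficiency half of Corollary 3.2 is elementary and holds more generally. The following version covers the Gaussian and product triangular kernels.

PROPOSITION 4.2. *Let $\{X_n\}$ be i.i.d. on $[-1,1]^d$ with a density bounded above and away from zero. Let $K$ be a continuous positive definite density on $\mathbb R^d$ with a finite first moment, and put $K_h(x)=h^{-d}K(x/h)$. If* A.2 *and* A.4 *hold with $d\delta<1$, then $\|\hat\theta_n-\theta^*\|\to0$ almost surely for every $\beta>0$.*

## 5. SUMMARY

In the scalar cobweb model under A.1–A.4, a consistent estimator and a globally stable ODE do not guarantee that agents learn the REE in norm. A second stability condition arises at the boundary of the signal's support, and it holds for all demand slopes exactly when the kernel is positive definite. Choosing such a kernel, or reflecting the data, ensures convergence.

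We have not decided the case $\omega^*=0$ or the single slope $\beta^\circ$ in Corollary 3.3. Our divergence results do not cover dependent or multivariate signals, or densities that vanish at the endpoints.

## APPENDIX A: DEFINITIONS AND STANDARD RESULTS

Hilbert spaces are complexified, and inner products are linear in the second argument.

**(F1)** If $A$ is bounded and self-adjoint, then $A-\delta S$ generates a group of norm at most $\exp(s\sup\operatorname{spec}A)$ for $s\ge0$. The *essential growth bound* of a semigroup is defined as in (2.4), using the norm modulo compact operators. If the growth bound exceeds it, then the generator has an eigenvalue whose real part equals the growth bound [6, Corollary IV.2.11]. The adjoint semigroup has the same two bounds.

**(F2)** Write $s_j(A)$ for singular values and $\|A\|_1$ for the trace norm. Then $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$ and $s_{i+j-1}(AB)\le s_i(A)s_j(B)$. For trace class $A$,

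$$|\det(1+A)|\le\prod_j(1+s_j(A)),\qquad|\det(1+A)-1|\le e^{\|A\|_1}-1 .$$

The determinant is analytic in $A$, multiplicative, and invariant under similarity. It vanishes exactly when $1+A$ is not invertible, in which case $1+A$ has a null vector. Elsewhere, $d\log\det(1+A)=\operatorname{tr}[(1+A)^{-1}dA]$. See [17].

**(F3)** Call an operator $A$ on $L_2(0,\infty)$ *regular* if it has a Lipschitz integral kernel with compact support in $[0,\infty)^2$. Then $SA$ is bounded. Differentiating the kernel in its first variable writes $A$ as an integration operator on a bounded interval times a Hilbert–Schmidt operator, so $s_j(A)\le Cj^{-3/2}$. These bounds depend only on the support and the Lipschitz constant. The trace of $A$ is the integral of its kernel over the diagonal.

**(F4)** If $u_1,\dots,u_M$ are i.i.d., real, and nondegenerate, and $z_1,\dots,z_M$ are nonzero complex numbers, then $\sup_z\mathbb P[\sum z_iu_i=z]\le CM^{-1/2}$, where $C$ depends only on the law of $u_1$. This follows from the Kolmogorov–Rogozin inequality [14, Chap. III] after projecting onto a suitable line.

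**(F5)** If $w\ge0$ is bounded and $\int|\log w(\xi)|(1+\xi^2)^{-1}d\xi<\infty$, there is a bounded analytic *outer function* $\mathcal O$ on the right half-plane with $|\mathcal O(i\xi)|^2=w(\xi)$ a.e., and $\log|\mathcal O|$ is the Poisson integral of $\frac12\log w$ [9, Chap. II].

**(F6)** (Markov's inequality.) A polynomial $p$ of degree at most $M$ satisfies $\max_{[0,\eta]}|p'|\le2M^2\eta^{-1}\max_{[0,\eta]}|p|$.

## APPENDIX B: MATHEMATICAL PROOFS

The letter $C$ denotes a finite constant that may change from line to line. Put $f_{\min}\equiv\min_If$ and

$$J\equiv\int_0^\infty\max\{-\hat K(\xi),0\}\,\frac{d\xi}{\xi}.$$

This is finite, because $\hat K>0$ near zero and $\hat K(\xi)=O(1/\xi)$.

Let $H$ be the regular operator with kernel $K(y+y')$, and put $N\equiv W+H$. Then $N$ and $W-H$ represent convolution with $K$ on even and odd functions, respectively, so both have spectrum in $[-\kappa,1]$. The cosine transform turns $N$ into multiplication by $\hat K$, and $S$ into $-S$.

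### B.1. *The Stochastic Recursion*

By conditioning, take $\hat\theta_1$ nonrandom. Let $\mathcal F_n$ be generated by $\{X_i,u_i:i<n\}$. Put $e_n\equiv\hat\theta_n-\theta^*$ and $k_n\equiv K_{h_n}(\cdot-X_n)$. Then

$$\begin{aligned}e_{n+1}&=e_n+n^{-1}k_n\,[u_n+\theta^*(X_n)-\theta^*-\beta e_n(X_n)-e_n]\\&=(1-n^{-1}A_{h_n})e_n+n^{-1}(b_n+\zeta_n).\end{aligned}\tag{b.1}$$

Here $b_n\equiv E[k_n(\theta^*(X_n)-\theta^*)]$, the $\zeta_n$ are martingale differences, and

$$A_hv(x)\equiv\int_IK_h(x-x')[\beta v(x')+v(x)]f(x')\,dx' .$$

Since $f$ is bounded and $\int K_h^2=C/h$,

$$\|A_h\|\le C,\qquad\sup|b_n|\le Ch_n,\qquad E[\|\zeta_n\|^2\mid\mathcal F_n]\le Ch_n^{-1}(1+\|e_n\|)^2.\tag{b.2}$$

Let $\Phi(j,n)$ be the product of the operators $1-i^{-1}A_{h_i}$ for $n\le i<j$, with later factors on the left. Write $\bar A_h$ and $\bar\Phi$ for the reflected versions. On $I\times I$, $\bar K_h$ is $O(1/h)$ and vanishes unless $|x-x'|\le h$, so (b.2) holds with reflection too.

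Put $\rho\equiv\min(\delta,1-\delta)/3$. For an integer $\Lambda\ge2$ and a starting date $n$, write $n_l\equiv\Lambda^ln$. Constants may depend on $\Lambda$ but not on $n$ or $l$.

LEMMA B.1. *Let $\{e_j\}_{j\ge n}$ solve* (b.1) *from any $\mathcal F_n$-measurable continuous function $e_n$. Let $\Omega_n$ be the event that*

$$\max_{n_l\le j\le n_{l+1}}\|e_j-\Phi(j,n_l)e_{n_l}\|\le n_l^{-\rho}(1+\|e_{n_l}\|)\qquad\text{for all }l\ge0 .$$

*Then $\mathbb P[\Omega_n\mid\mathcal F_n]\ge1-Cn^{-\rho}$. The same holds with reflection, and also when the $u_j$ and $\theta^*$ are set to zero.*

*Proof.* By (b.2), each step multiplies the conditional mean of $1+\|e_j\|^2$ by at most $1+C/j$. That mean is therefore at most $C(1+\|e_n\|^2)$ for $n\le j\le\Lambda n$. The discrete Gronwall inequality gives

$$\max_{n\le j\le\Lambda n}\|e_j-\Phi(j,n)e_n\|\le C\max_{n\le j\le\Lambda n}\Big\|\sum_{n\le i<j}i^{-1}(b_i+\zeta_i)\Big\|.\tag{b.3}$$

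By Doob's inequality, the right side has conditional second moment at most

$$C(n^{-2\delta}+n^{\delta-1})(1+\|e_n\|)^2\le Cn^{-3\rho}(1+\|e_n\|)^2 .$$

Apply Chebyshev's inequality at each $n_l$ and sum over $l$. ∎

For $U$ a line or half-line, define $A_h^{U,c}$ like $A_h$, with $(I,f)$ replaced by $(U,c)$. Let $\Psi_h(s)$ be the solution operator from time $0$ to $s$ of $\dot v=-A_{he^{-\delta s}}v$, and define $\Psi_h^{U,c}(s)$ likewise.

We will use the following consequence of Duhamel's formula. For two uniformly bounded families $A(s),A'(s)$ with solution operators $\Psi,\Psi'$, and a bounded operator $G$, on any fixed time interval,

$$\sup_s\|G\Psi(s)-\Psi'(s)G\|\le C\sup_s\|GA(s)-A'(s)G\|.\tag{b.4}$$

LEMMA B.2. *Let $V_hv(y)\equiv h^{1/2}v(hy)$ and $\mathbb R_+\equiv(0,\infty)$.*

(i) $\|\Psi_h^{\mathbb R,c}(s)\|\le e^{c\beta J/\delta}e^{-cs}$.

(ii) $\Psi_h^{\mathbb R_+,c}(s)=V_{he^{-\delta s}}^{-1}\,e^{sL_c}\,V_h$.

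(iii) *If $\omega(c)>0$, there are $\lambda$ with $\operatorname{Re}\lambda=\omega(c)$ and a unit vector $\psi$ with $L_c^*\psi=\bar\lambda\psi$. Moreover, $W\psi\ne0$ and $\|1_{(R,\infty)}\psi\|\le C/R$.*

*Proof.* (i) The operator is the Fourier multiplier

$$\exp\Big(-cs-c\beta\int_0^s\hat K(he^{-\delta t}\xi)\,dt\Big),$$

and the integral is at least $-J/\delta$.

(ii) We have $V_h=e^{(\log h)S}$ and $V_hA_h^{\mathbb R_+,c}V_h^{-1}=c(\beta W+m)$. Both sides therefore solve the same equation.

(iii) Write $N_h\equiv V_h^{-1}NV_h$, and similarly $m_h$ and $q_h$. Modulo compact operators, $A_h^{\mathbb R_+,c}=c(\beta N_h+m_h)$. The products $N_hq_{h'}$ and $q_{h'}N_h$ are compact, so all the $N_h$ and $m_{h'}$ commute modulo compact operators. Hence $\Psi_1^{\mathbb R_+,c}(s)$ differs by a compact operator from

$$\exp\Big(-c\beta\int_0^sN_{e^{-\delta t}}\,dt\Big)\exp\Big(-c\int_0^sm_{e^{-\delta t}}\,dt\Big),$$

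whose norm is at most $e^{c\beta J/\delta}e^{-cs/2}$. The essential growth bound of $e^{sL_c}$ is thus at most $-c/2$, and (F1) supplies $\lambda$ and $\psi$. If $W\psi=0$, then $\operatorname{Re}\lambda=-c\langle\psi,m\psi\rangle<0$, a contradiction.

For the tail bound, use (i) to fix $s$ with $\|\Psi_1^{\mathbb R,c}(s)\|\le1/2$, and put $h'=e^{-\delta s}$. For $R\ge1$, let $\varphi$ equal $0$ below $R$, equal $1$ above $2R$, and be linear in between. Let $G:L_2(\mathbb R)\to L_2(\mathbb R_+)$ be multiplication by $\varphi$. By (b.4),

$$\|G\Psi_1^{\mathbb R,c}(s)-\Psi_1^{\mathbb R_+,c}(s)G\|\le C/R .$$

Apply the adjoint of this difference to $V_{h'}^{-1}\psi$. By (ii),

$$|e^{\lambda s}|\,\|\varphi\psi\|\le\tfrac12\|\varphi(h'\cdot)\psi\|+C/R\le\tfrac12\|\varphi\psi\|+C/R .$$

Since $|e^{\lambda s}|>1$, we obtain $\|\varphi\psi\|\le C/R$. ∎

LEMMA B.3. (i) *If $a>\max(\omega^*,-f_{\min})$ and $\Lambda$ is large enough, then $\|\Phi(\Lambda n,n)\|\le\Lambda^a/4$ for all large $n$. The same holds for $\bar\Phi$ whenever $a>-f_{\min}$.*

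(ii) *Suppose $\omega(f(-1))>0$, take $\lambda,\psi$ from Lemma* B.2 *with $c=f(-1)$, and put*

$$\pi_n(v)\equiv h_n^{-1/2}\int_I\overline{\psi((x+1)/h_n)}\,v(x)\,dx .$$

*Then $|\pi_j(\Phi(j,n)v)-(j/n)^\lambda\pi_n(v)|\le Cn^{-\rho}\|v\|$ for $n\le j\le\Lambda n$.*

*Proof.* Let $h=h_n$ and $s=\log(j/n)\le\log\Lambda$. By A.3, $\|A_{h'}-A_{h''}\|\le C|\log(h'/h'')|$. The solution operator over $[\log(i/n),\log((i+1)/n)]$ is therefore $1-i^{-1}A_{h_i}+O(i^{-2})$. It follows that $\|\Phi(j,n)-\Psi_h(s)\|\le C/n$.

For large $n$, choose functions $\varphi_i$ on $I$ with $\sum_i\varphi_i^2=1$ and Lipschitz constants $O(h^{-1/2})$. Take their supports to be intervals of length $O(h^{1/2})$ whose $h$-neighborhoods have bounded overlap. Let the first and last functions equal one within $h^{1/2}$ of $-1$ and $1$, respectively.

Assign to the first function the pair $(U_i,c_i)=([-1,\infty),f(-1))$, and to the last the pair $((-\infty,1],f(1))$. For the others, let $U_i=\mathbb R$ and let $c_i$ be a value of $f$ on the support of $\varphi_i$. The map $Gv\equiv(\varphi_iv)_i$ is an isometry into $\bigoplus_iL_2(U_i)$.

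At bandwidths $h'\le h$, commuting $\varphi_i$ with the kernel has error $O(h\cdot h^{-1/2})$, and replacing $f$ by $c_i$ has error $O(h^{1/2})$. Both errors involve $v$ only on the $h$-neighborhood of the support of $\varphi_i$. Bounded overlap gives $\|GA_{h'}-(\bigoplus_iA_{h'}^{U_i,c_i})G\|\le Ch^{1/2}$. By (b.4),

$$\Big\|G\Phi(j,n)-\Big(\bigoplus_i\Psi_h^{U_i,c_i}(s)\Big)G\Big\|\le Cn^{-\rho}.\tag{b.5}$$

By Lemma B.2(i) and (ii), at $s=\log\Lambda$ the direct sum has norm $o(\Lambda^a)$ as $\Lambda\to\infty$, uniformly in $n$. This proves (i) for $\Phi$. With reflection, the two end operators become the restrictions of $A_h^{\mathbb R,c_i}$ to functions even about the endpoint. Lemma B.2(i) then bounds every summand, which proves (i) for $\bar\Phi$.

For (ii), the tail bound on $\psi$ shows that multiplying the argument of $\pi_j$ or $\pi_n$ by $\varphi_1$ changes that functional by $O(h^{1/2})$ in norm. On the half-line $[-1,\infty)$, the asserted relation is exact, by Lemma B.2(ii) and (iii). The first component of (b.5) completes the proof. ∎

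*Proof of Theorem 2.1(i) and Theorem 2.3.* By Lemma B.1, almost surely $\Omega_n$ occurs for arbitrarily large $n$. Choose $a$ with $\max(\omega^*,-f_{\min},-\rho)<a<0$, omitting $\omega^*$ in the reflected case. Take $\Lambda$ from Lemma B.3(i). On $\Omega_n$, with $n$ large,

$$\|e_{n_{l+1}}\|\le\tfrac12\Lambda^a\|e_{n_l}\|+n_l^{-\rho}.$$

Hence $\|e_{n_l}\|=O(n_l^a)$. The definition of $\Omega_n$ extends the bound to the dates in between. ∎

*Proof of Theorem 2.1(ii).* For any $a>\max(\omega^*,0)$, take $\Lambda$ from Lemma B.3(i) with $\Lambda^a\ge2$. On $\Omega_n$, with $n$ large, induction gives

$$1+\|e_{n_l}\|\le\Lambda^{al}(1+\|e_n\|).\tag{b.6}$$

Thus $\|e_j\|=O(j^a)$ almost surely, which is the required upper bound.

For the lower bound, assume by symmetry that $\omega^*=\omega(f(-1))$, and take $a\in(\omega^*,\omega^*+\rho)$. Put $Y_j\equiv(j/n)^{-\lambda}\pi_j(e_j)$. On $\Omega_n$, Lemma B.3(ii) and (b.6) give

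$$\max_{n_l\le j\le n_{l+1}}|Y_j-Y_{n_l}|\le Cn^{-\rho}\Lambda^{(a-\omega^*-\rho)l}(1+\|e_n\|).$$

These bounds are summable in $l$. Hence $Z\equiv\lim_jj^{-\lambda}\pi_j(e_j)$ exists almost surely, and on $\Omega_n$

$$|n^\lambda Z-\pi_n(e_n)|\le Cn^{-\rho}(1+\|e_n\|).\tag{b.7}$$

Since $|\pi_j(e_j)|\le\|e_j\|$, it suffices to show that $Z\ne0$ almost surely.

Given the signals, $e_j$ is affine in the shocks. The coefficient $e_j^{(t)}$ of $u_t$, for $j>t$, solves (b.1) with the shocks and $\theta^*$ set to zero, starting from $e_{t+1}^{(t)}=k_t/t$. By the preceding argument, $Z_t\equiv\lim_jj^{-\lambda}\pi_j(e_j^{(t)})$ exists almost surely. It depends only on the signals. We claim that infinitely many $Z_t$ are nonzero.

The continuous function $|W\psi|$ is bounded away from zero on some compact interval of positive length. Let $E_t$ be the event that $(X_t+1)/h_t$ lies in that interval. These events are independent, with probabilities of order $h_t$, so infinitely many occur. On $E_t$, for large $t$,

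$$|\pi_t(k_t)|=h_t^{-1/2}\,\big|W\psi\big((X_t+1)/h_t\big)\big|\ge c_0\|k_t\|$$

for a constant $c_0>0$. Also $\|\pi_{t+1}-\pi_t\|\to0$, because dilations are strongly continuous.

Apply Lemma B.1 and (b.7), with $n=t+1$, to the solution $e_j^{(t)}/\|e_{t+1}^{(t)}\|$. For large $t$, this gives

$$\mathbb P[Z_t\ne0\mid\mathcal F_{t+1}]\ge1-Ct^{-\rho}\qquad\text{on }E_t .$$

Using the first $t\ge T$ at which $E_t$ occurs, we find that some $Z_t$ with $t\ge T$ is nonzero with probability at least $1-CT^{-\rho}$. Letting $T\to\infty$ proves the claim.

Now condition on the signals, select $M$ dates with $Z_t\ne0$, and condition on the shocks at all other dates. Then $Z$ is a constant plus $\sum Z_tu_t$ over the selected dates. By (F4), $\mathbb P[Z=0]\le CM^{-1/2}$ for every $M$. Thus $Z\neq0$ almost surely.

Finally, $k_n/n\le1$ for large $n$, so $\hat\theta_{n+1}(x)$ is a convex combination of $\hat\theta_n(x)$ and $p_n$. Hence $\sup|\hat\theta_n|\le C+\max_{i<n}|p_i|$, which gives the assertion about prices. ∎

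*Proof of Theorem 2.1(iii).* Put $\nu\equiv\min(\rho,f_{\min}/2)$. Suppose $\|1_{U'}e_n\|=O(n^a)$ almost surely, for an interval $U'\subset I$ and some $a\ge0$. We show that $\|\varphi e_n\|=O(n^{a-\nu})$ for every Lipschitz $\varphi$ supported in the interior of $U'$.

For large $n$, $\varphi A_{h_n}=\varphi\bar A_{h_n}$. Therefore $v_n\equiv\varphi e_n$ satisfies

$$v_{n+1}=(1-n^{-1}\bar A_{h_n})v_n+n^{-1}(b_n'+\varphi\zeta_n),\qquad b_n'\equiv\varphi b_n+(\bar A_{h_n}\varphi-\varphi\bar A_{h_n})e_n .$$

Both forcing terms involve $e_n$ only on $U'$. Thus $\|b_n'\|=O(n^{a-\delta})$ and $E[\|\varphi\zeta_n\|^2\mid\mathcal F_n]=O(n^{2a+\delta})$.

The martingale $\sum n^{\rho-a-1}\varphi\zeta_n$ has summable conditional variances, so it converges almost surely. Summation by parts and the analog of (b.3) give

$$\max_{n\le j\le\Lambda n}\|v_j-\bar\Phi(j,n)v_n\|=O(n^{a-\rho}).$$

Lemma B.3(i), applied to $\bar\Phi$ with exponent $a-\nu>-f_{\min}$, now yields $\|v_n\|=O(n^{a-\nu})$.

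By (b.6), we can start with $U'=I$. Finitely many repetitions on nested intervals containing $U$ make the exponent negative. ∎

### B.2. *The Boundary Operator*

Assume $\kappa>0$ in Lemmas B.4–B.7, and let $\Pi$ be multiplication by $1_{[0,2]}$.

LEMMA B.4. *There is $c_1>0$ with $W+\kappa\ge c_1\Pi$. Moreover, $\gamma^\circ\equiv1/\beta^\circ$ lies in $(0,2\kappa]$.*

*Proof.* The function $w\equiv\hat K+\kappa\ge0$ is real analytic and tends to $\kappa$ at infinity. It thus has finitely many zeros, each of finite order, and $\log w\in L_1+L_\infty$. Its outer function from (F5) therefore satisfies $|\mathcal O(1+i\xi)|^2\ge c_2>0$ for all $\xi$.

Let $\tilde v$ be the Laplace transform of $v\in L_2(0,\infty)$. The product $\mathcal O\tilde v$ belongs to the Hardy space $H^2$ of the right half-plane, so

$$\langle v,(W+\kappa)v\rangle=\frac1{2\pi}\int|\mathcal O\tilde v(i\xi)|^2d\xi\ge\frac1{2\pi}\int|\mathcal O\tilde v(1+i\xi)|^2d\xi\ge c_2\int_0^\infty e^{-2y}|v|^2dy .$$

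This proves the first assertion and shows that $\gamma^\circ>0$. Testing $W+\kappa\ge\gamma^\circ q$ on normalized indicators of $[0,t]$, with $t\to0$, gives $\gamma^\circ\le2\kappa$. ∎

For $\gamma,\varepsilon\ge0$, put $T\equiv W-\gamma q+\varepsilon S$. Then

$$L_c=-c(\beta T+1)\qquad\text{when }\gamma=1/\beta,\quad\varepsilon=\delta/(c\beta).\tag{b.8}$$

We compare $T$ with the reflected operator $N+\varepsilon S$. For $\operatorname{Re}z>\gamma/2$, and also $\operatorname{Re}z>\kappa$ if $\varepsilon=0$, define

$$R_\varepsilon\equiv(z+N+\varepsilon S)^{-1},\qquad Q_\varepsilon\equiv(z-\gamma q+\varepsilon S)^{-1},\qquad B_\varepsilon\equiv H-\gamma qQ_\varepsilon W .$$

For $\varepsilon>0$, the calculation in Lemma B.2(i) and (ii) gives $\|e^{-s(N+\varepsilon S)}\|\le e^{J/\varepsilon}$. Together with (F1), this shows that the resolvents exist and satisfy

$$\|Q_\varepsilon\|\le\frac1{\operatorname{Re}z-\gamma/2},\qquad\|R_\varepsilon\|\le\frac{e^{J/\varepsilon}}{\operatorname{Re}z}\ \ (\varepsilon>0),\qquad\|R_\varepsilon\|\le\frac1{\operatorname{Re}z-\kappa}\ \ (\operatorname{Re}z>\kappa).\tag{b.9}$$

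The semigroup generated by $\gamma q-\varepsilon S$ is a weighted dilation that moves points away from zero. Since $q$ vanishes beyond $1$, it follows that $qQ_\varepsilon=qQ_\varepsilon1_{[0,1]}$. In $B_\varepsilon$, we may therefore replace $W$ by $1_{[0,1]}W$. We may equally use the regular operator $\chi W$, where $\chi$ is a fixed compactly supported Lipschitz function equal to one on $[0,1]$. Consequently,

$$B_\varepsilon=B_\varepsilon\Pi,\qquad s_j(B_\varepsilon)\le Cj^{-3/2},\tag{b.10}$$

uniformly in $\varepsilon$ and locally uniformly in $(\gamma,z)$. We can thus define the analytic function

$$D_\varepsilon(z)\equiv\det(1-B_\varepsilon R_\varepsilon).$$

Direct multiplication on the domain of $S$ gives

$$(1+\gamma qQ_\varepsilon)(z+T)=(1-B_\varepsilon R_\varepsilon)(z+N+\varepsilon S).\tag{b.11}$$

The factor $1+\gamma qQ_\varepsilon=(z+\varepsilon S)Q_\varepsilon$ is invertible. Hence $D_\varepsilon(z)=0$ exactly when $z+T$ is not invertible, and in that case $-z$ is an eigenvalue of $T$.

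LEMMA B.5. *Let $(\gamma,z)$ range over a compact subset of $\{\gamma\ge0,\ \operatorname{Re}z>\gamma/2\}$, and let $0\le\varepsilon\le1$.*

(i) *Wherever $D_\varepsilon$ is defined, $\log|D_\varepsilon(z)|\le C\log^2(2+\|R_\varepsilon\|)$.*

(ii) *If $r\equiv\operatorname{Re}z-\kappa>0$, then $\|B_\varepsilon R_\varepsilon-B_0R_0\|_1\le C\varepsilon^{1/3}r^{-3}$.*

*Proof.* (i) Let $a>0$ be a lower bound for $\operatorname{Re}z$. Choose $\xi_1$ with $|\hat K|\le a/2$ beyond $\xi_1$, and let $P$ project onto cosine frequencies in $[0,\xi_1]$. Then $R'\equiv(z+N(1-P)+\varepsilon S)^{-1}$ has norm at most $2/a$.

The dilations $e^{-\varepsilon sS}$, $s\ge0$, lower frequencies, so $(z+\varepsilon S)^{-1}$ preserves the range of $P$. It therefore agrees with $R'$ there, and $(1-P)R'P=0$. The identity $R_\varepsilon=R'-R'PNR_\varepsilon$ now gives $\|(1-P)R_\varepsilon\|\le2/a$.

Taylor expansion of $\cos\xi y$ on $[0,\xi_1]\times[0,2]$ gives $s_j(\Pi P)\le Ce^{-j}$. Write $B_\varepsilon R_\varepsilon=B_\varepsilon(1-P)R_\varepsilon+B_\varepsilon\Pi PR_\varepsilon$. By (b.10),

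$$s_{2j-1}(B_\varepsilon R_\varepsilon)\le Cj^{-3/2}+C\|R_\varepsilon\|e^{-j}.$$

The assertion follows from (F2), since $\sum_j\log(1+te^{-j})\le C\log^2(2+t)$.

(ii) The operator $Q_0\chi W$ is regular, so

$$B_\varepsilon-B_0=\varepsilon\gamma qQ_\varepsilon\,S(Q_0\chi W)$$

has norm $O(\varepsilon)$.

Next, $\xi\hat K'(\xi)$ is bounded, being the Fourier transform of $-(yK)'$. The multiplier $R_0^*$ therefore preserves the domain of $S$, and its commutator with $S$ has norm $O(r^{-2})$. Since $B_0^*$ is regular, $\|SR_0^*B_0^*\|\le Cr^{-2}$. Thus

$$(R_\varepsilon^*-R_0^*)B_0^*=\varepsilon R_\varepsilon^*SR_0^*B_0^*$$

has norm $O(\varepsilon r^{-3})$.

Combining these estimates with (b.9) and (b.10), we get

$$s_j(B_\varepsilon R_\varepsilon-B_0R_0)\le Cr^{-3}\min(\varepsilon,j^{-3/2}).$$

Summing over $j$ proves (ii). ∎

The next lemma shows that truncating the kernel at the boundary, rather than reflecting it, makes $D_0$ singular at $\kappa$.

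LEMMA B.6. *Fix $\gamma_1\in[0,\gamma^\circ)$. For $0\le\gamma\le\gamma_1$ and $0<r\le1$,*

$$\log|D_0(\kappa+r)|\ge\tfrac14\log(1/r)-C .$$

*Proof.* Let $z=\kappa+r$, and first take $\gamma=0$. Put $\Theta\equiv(z+W)^{-1/2}H(z+W)^{-1/2}$. This operator is self-adjoint and trace class. Its spectrum lies in $(-1,1)$, because $z+W\pm H\ge r$. Also $D_0(z)=1/\det(1+\Theta)$.

For $j\ge1$, the operator $(W+H)^j-(W-H)^j$ has kernel $2K^{*j}(y+y')$, where $K^{*j}$ is the $j$-fold convolution. Its trace is therefore $1/2$. For $z>1$, the Neumann series gives

$$\frac d{dz}\log\frac{\det(1+\Theta)}{\det(1-\Theta)}=\operatorname{tr}\big[(z+W+H)^{-1}-(z+W-H)^{-1}\big]=-\frac1{2z(z+1)} .$$

The ratio of determinants tends to one as $z\to\infty$, so it equals $(1+1/z)^{1/2}$. By analyticity, this holds for all $z>\kappa$. With $\vartheta\equiv\min\operatorname{spec}\Theta$, it follows that

$$D_0(z)^{-2}=(1+1/z)^{1/2}\det(1-\Theta^2)\le C(1+\vartheta)=C\inf_{v\neq0}\frac{\langle v,(z+N)v\rangle}{\langle v,(z+W)v\rangle}.$$

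Choose $\xi_0$ with $\hat K(\xi_0)=-\kappa$, and take $v(y)=e^{-ry^2}\cos\xi_0y$. By Lemma B.4, the denominator is bounded away from zero. Since $\hat K(\xi)+\kappa\le C(\xi\pm\xi_0)^2$ for either sign, the numerator is at most

$$Cr^{-1}\int(r+t^2)e^{-t^2/(2r)}dt\le Cr^{1/2}.$$

This proves the lemma for $\gamma=0$.

For general $\gamma$, (b.11) reads

$$1-B_0R_0=z(z-\gamma q)^{-1}(z+W-\gamma q)(z+N)^{-1}.\tag{b.12}$$

Differentiating in $\gamma$ and using (F2),

$$\partial_\gamma\log D_0(z)=\operatorname{tr}\big[(z-\gamma q)^{-1}qW(z+W-\gamma q)^{-1}\big].$$

Here $qW=\Pi qW\Pi$ is trace class, and $z-\gamma q\ge\kappa-\gamma_1/2>0$. Lemma B.4 gives

$$z+W-\gamma q\ge r+(1-\gamma_1/\gamma^\circ)c_1\Pi,$$

so $\|\Pi(z+W-\gamma q)^{-1}\Pi\|\le C$. The derivative is thus bounded uniformly in $r$ and $\gamma$. Integrating it from $\gamma=0$ completes the proof. ∎

LEMMA B.7. *Fix $\gamma_1\in[0,\gamma^\circ)$ and $\eta\in(0,1)$ with $\kappa-4\eta>\gamma_1/2$. For all sufficiently small $\varepsilon>0$ and all $\gamma\in[0,\gamma_1]$, $D_\varepsilon$ has a zero in the disk $|z-\kappa|<4\eta$.*

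*Proof.* All estimates below are uniform in $\gamma$. At $z=\kappa+r$, (b.12) gives $\|(1-B_0R_0)^{-1}\|\le C/r$. By Lemma B.5(ii) and (F2),

$$|D_\varepsilon(z)/D_0(z)-1|\le\exp(C\varepsilon^{1/3}r^{-4})-1 .$$

Hence $F\equiv\log|D_\varepsilon|$ satisfies, as $\varepsilon\to0$,

$$F(\kappa+r)=\log|D_0(\kappa+r)|+o(1)\qquad\text{uniformly for }\varepsilon^{1/13}\le r\le\eta.\tag{b.13}$$

Suppose $D_\varepsilon$ has no zero in the disk. Then $F$ is harmonic there. Lemma B.5(i) and (b.9) give $F\le C\varepsilon^{-2}$, while (b.13) and Lemma B.6 give $F(\kappa+\eta)\ge-C$. By Harnack's inequality, $|F|\le C\varepsilon^{-2}$ for $|z-\kappa|\le3\eta$.

Expanding $F$ in a Fourier series on that circle yields

$$F(\kappa+r)=\sum_{j\ge0}\alpha_jr^j,\qquad|\alpha_j|\le C\varepsilon^{-2}(3\eta)^{-j}.$$

Let $p$ be the partial sum of degree $M\equiv\lceil2\log(1/\varepsilon)\rceil$. Then $|F(\kappa+r)-p(r)|\le C\varepsilon^{-2}3^{-M}=o(1)$ on $[0,\eta]$.

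Put $r_0\equiv\eta/(4M^2)$, which exceeds $\varepsilon^{1/13}$ for small $\varepsilon$. By (b.13), Lemma B.6, and Lemma B.5(i) applied to $D_0$, we have $|p|\le C\log^2M$ on $[r_0,\eta]$. By (F6), $p$ varies on $[0,r_0]$ by at most half of $\max_{[0,\eta]}|p|$. Therefore

$$\max_{[0,\eta]}|p|\le C\log^2M\le C\,[\log\log(1/\varepsilon)]^2 .$$

But (b.13) and Lemma B.6 give $p(\varepsilon^{1/13})\ge\frac1{52}\log(1/\varepsilon)-C$. These bounds are incompatible for small $\varepsilon$. ∎

*Proof of Theorem 3.1.* (i) The inequalities follow from (F1), $W\ge-\kappa$, and $m\ge1/2$. They also settle the last assertion when $\kappa=0$. If $\kappa>0$ and $\beta<\beta^*$, then $\beta W+m\ge(1-\beta/\beta^*)m$, so $\sigma(\beta)<0$.

For (ii) and (iii), take $\gamma$ and $\varepsilon$ as in (b.8). A zero $z$ of $D_\varepsilon$ gives an eigenvalue $c(\beta z-1)$ of $L_c$, and hence

$$\omega(c)\ge c(\beta\operatorname{Re}z-1).\tag{b.14}$$

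(ii) As $\beta\to\infty$, both $\gamma$ and $\varepsilon$ tend to zero. Lemma B.7 supplies zeros tending to $\kappa$. Combine (b.14) with (i).

(iii) Now $\gamma\ne\gamma^\circ$ is fixed, and $\varepsilon\to0$. Since $\beta>\beta^*$, we have $\sigma(\beta)>0$. Put

$$z_0\equiv-\inf\operatorname{spec}(W-\gamma q)=\gamma(1+\sigma(\beta))>\gamma .$$

By (i) and (b.14), it suffices to find zeros of $D_\varepsilon$ tending to $z_0$.

If $\gamma<\gamma^\circ$, then $z_0=\kappa$, and Lemma B.7 applies. If $\gamma>\gamma^\circ$, then $z_0>\kappa$. By (b.11), $D_0$ vanishes at $z_0$ and at no nonreal point nearby. By Lemma B.5(ii), $D_\varepsilon\to D_0$ uniformly near $z_0$. Hurwitz's theorem supplies the zeros. ∎

*Proof of Proposition 4.2.* The bounds (b.2) hold with $h_n^{-d}$ in place of $h_n^{-1}$. Thus Lemma B.1 holds with $\rho=\min(\delta,1-d\delta)/3$.

Since $K$ is continuous and $K(0)>0$, there is $c_3>0$ with $K_h*f\ge c_3$ on the cube for all small $h$. Positive definiteness gives, for real $v$,

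$$\int fv\,A_hv=\beta\langle fv,K_h*(fv)\rangle+\int fv^2\,(K_h*f)\ge c_3\int fv^2 .$$

In the equivalent norm $(\int fv^2)^{1/2}$, the operator $1-n^{-1}A_{h_n}$ therefore has squared norm at most $1-2c_3/n+C/n^2$. Hence $\|\Phi(\Lambda n,n)\|\le C\Lambda^{-c_3}$, with $C$ independent of $\Lambda$. The proof of Theorem 2.1(i) now applies with $\max(-c_3,-\rho)<a<0$. ∎
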